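\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\las}{\lambda_{\rm as}}
\newcommand{\lms}{\lambda_{\rm ms}}
\allowdisplaybreaks

\begin{document}

\title{Almost Sure and Conditional Mean Square Rates of Linear SDEs and Decentralized Estimation With Multiplicative Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear It\^o stochastic differential equations (SDEs) with additive and multiplicative noises, whose random time-varying coefficients are independent of the Brownian motion. No stationarity, excitation or nondegeneracy is assumed. We prove a finite-time inequality comparing the solution with its second moment conditioned on the coefficients. Suppose that time is measured by the divergent integral of a bound on the drift matrix, and that the multiplicative noise has mean intensity $\varepsilon$ in this time. Then the almost sure and conditional mean square exponents differ by $\mathcal O(1/\log(1/\varepsilon))$ for small $\varepsilon$, with a constant depending only on the dimension. This order is optimal in every dimension at least two, and the exponents are equal if $\varepsilon=0$. For bounded coefficients and no additive noise, the top almost sure exponent is Lipschitz under drift perturbations along the noise matrices, and H\"older under relative changes of the noise amplitudes. For decentralized online estimation over any fixed digraph, with bounded measurement matrices independent of the noises and a vanishing consensus gain, a pathwise Lyapunov equation therefore gives the exact almost sure exponent.
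\end{abstract}

\begin{IEEEkeywords}
Decentralized online estimation, stochastic differential equation, random time-varying coefficient, multiplicative noise, Lyapunov exponent.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} a sensor network, an unknown parameter is often estimated by combining local measurements with noisy information from neighbors. Kar et al. \cite{KMR} and Zhang and Zhang \cite{ZZ} analyzed such algorithms over unreliable links. In continuous time, the estimation error solves a linear SDE whose coefficients vary with the gains and are random through the measurement matrices.

Fu, Chen and Li \cite{FCL} pointed out that little is known about the stability of such equations; see also Bishop and Del Moral \cite{BD}. For additive noises, they proved mean square stability under a stochastic persistence of excitation condition. They left open the case of multiplicative noises, where the measurement matrices and the noises are coupled. Noises of this kind were studied for consensus by Li et al. \cite{LWZ}.

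With multiplicative noises, a basic question is whether second moments describe what a sample path does. Once the coefficients are given, the second moment is found from a linear ordinary differential equation. It may, however, be dominated by rare paths. For example, the solution of $dx=x\,dw$ decays exponentially almost surely, while its second moment grows exponentially.

Most known results on sample path exponents use stationarity, nondegeneracy, or both. Arnold \cite{Arnold} connected sample and moment exponents for systems driven by stationary Markov noise. Pinsky and Wihstutz \cite{PW} found small noise asymptotics for constant nilpotent drifts. For ergodic coefficients, the stability of the exponents under small nondegenerate noise was proved by Millionshchikov \cite{Mil}, Ledrappier and Young \cite{LY} and Froyland et al. \cite{FGQ}. Cong \cite{Cong88} treated scalar equations of higher order. Le Page \cite{LP} proved H\"older continuity of the top exponent for i.i.d. matrix products under irreducibility and contraction conditions.

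Without stationarity, the exponents of a deterministic system can jump under arbitrarily small perturbations \cite{Perron}. For nonautonomous SDEs, Cong \cite{Cong01} showed that the exponents are nonrandom. Gorodetski and Kleptsyn \cite{GK} proved a law of large numbers for nonstationary matrix products, and gaps between their singular values were obtained in \cite{AFGQ,BDQ}. These last three works assume nondegeneracy. Such assumptions do not fit a network, where each multiplicative noise acts on one link and all of them vanish at consensus.

In this paper we use neither stationarity nor nondegeneracy. We assume throughout that the coefficients are independent of the Brownian motion. Our contributions are the following.
\begin{itemize}
\item We bound the logarithm of the ratio between $\|x(t)\|^2$ and its expectation given the coefficients, at every finite time (Theorem \ref{th1}). The bound depends on the equation only through its dimension and two integrals of the coefficient norms.
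\item We determine, up to a dimensional constant, the largest possible gap between the almost sure and conditional mean square exponents in dimension at least two (Theorem \ref{th2} and Section \ref{sec:example}). The gap vanishes when the accumulated multiplicative noise intensity is negligible against the accumulated drift bound. This is the usual situation with decaying gains. In that case, the conditional second moment gives a necessary and sufficient test for a negative almost sure exponent.
\item For bounded coefficients and no additive noise, we show that the top almost sure exponent is Lipschitz along the noise matrices and H\"older in the relative noise amplitudes (Theorem \ref{th3}). Unlike \cite{LP}, this needs no stationarity, irreducibility or gap between exponents, and the H\"older order is the same for all systems.
\item We apply the results to the algorithm of \cite{FCL} with multiplicative noises added, for bounded measurement matrices and any fixed digraph (Theorem \ref{th4}).
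\end{itemize}

The main tool is an identity which expresses a long ordered product of matrices through its short subproducts, in the same order. Its proof uses Higman's lemma \cite{Higman} in the manner of \cite{Cohen,HS}. The idea of deriving uniform bounds on a series from such algebraic finiteness comes from the theory of Bautin ideals \cite{FY}. Our small value estimate is related to \cite{CW,NSV}, and uses the rotation of two Gaussian variables as in Kane \cite{Kane}. Blocks of logarithmic length appear in \cite{LY,FGQ}.

Section \ref{sec:problem} describes the algorithm and the SDE. Section \ref{sec:stability} contains the results on the SDE, and Section \ref{sec:algorithm} applies them to the algorithm. Section \ref{sec:example} proves optimality, and Section \ref{sec:conclusions} concludes.

Symbols and notations: $\|\cdot\|$: Euclidean norm or induced matrix norm; $\|\cdot\|_F$: Frobenius norm; $\|\xi\|_{L^q}=(\E|\xi|^q)^{1/q}$; $I_n$: identity matrix; $\mathbf e_i$: $i$th unit vector; $\otimes$: Kronecker product; $\log^+=\max\{\log,0\}$; $[j]=\{1,\dots,j\}$; $K$: a positive constant depending only on the dimension $n$ of the SDE; $K_q$: one depending only on $n$ and $q$. Constants may change from line to line. For $n\times n$ matrices $X_i$ and $S=\{i_1<\dots<i_s\}$, denote $X_S=X_{i_s}\cdots X_{i_1}$ and $X_\emptyset=I_n$.

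\section{Problem Formulations}\label{sec:problem}

Take a fixed digraph with $N$ nodes, neighbor sets $\mathcal N_i$, weights $a_{ij}>0$ for $j\in\mathcal N_i$, and Laplacian $\mathcal L$. Node $i$ observes $dz_i=H_i(t)\theta\,dt$, where $\theta\in\R^{n_0}$ is unknown and $H_i(t)$ is random. Starting from a deterministic value, it updates its estimate by
\begin{align}
d\theta_i&=\alpha(t)H_i^\top(t)\big[dz_i-H_i(t)\theta_i\,dt\big]+\beta(t)\sum_{j\in\mathcal N_i}a_{ij}\,dy_{ji},\label{alg}\\
dy_{ji}&=(\theta_j-\theta_i)\,dt+\sigma_{ji}\,dw_{ji}+\nu_{ji}(\theta_j-\theta_i)\,d\bar w_{ji}.\notag
\end{align}
Here $w_{ji},\bar w_{ji}$ are independent scalar Brownian motions, $\sigma_{ji}\in\R^{n_0}$ and $\nu_{ji}\ge0$. The gains $\alpha,\beta\ge0$ are deterministic and locally bounded. The algorithm of \cite{FCL} is the case $\nu_{ji}=0$.

Let $e$ be the stacked vector of the errors $\theta_i-\theta$. Denote $\mathcal H=\mathrm{diag}(H_1,\dots,H_N)$ and $E_{ij}=\mathbf e_i(\mathbf e_j-\mathbf e_i)^\top\otimes I_{n_0}$. Then $\mathcal L\otimes I_{n_0}=-\sum a_{ij}E_{ij}$, and
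\begin{equation}\label{err}
de=-\big[\alpha\mathcal H^\top\mathcal H+\beta\mathcal L\otimes I_{n_0}\big]e\,dt
+\beta\sum_i\sum_{j\in\mathcal N_i}a_{ij}\big[\nu_{ji}E_{ij}e\,d\bar w_{ji}+(\mathbf e_i\otimes\sigma_{ji})\,dw_{ji}\big].
\end{equation}
With $n=Nn_0$, this is a special case of the It\^o equation
\begin{equation}\label{sde}
dx=A(t)x\,dt+\sum_{l=1}^r\big[B_l(t)x+D_l(t)\big]dw_l,\qquad x(0)=x_0\in\R^n,
\end{equation}
where $w$ is a standard $r$-dimensional Brownian motion and $A,B_l,D_l$ are measurable processes.

Let $\C$ be a $\sigma$-field with respect to which $x_0$ and the whole coefficient processes are measurable. Write $\E_\C$ and $P_\C$ for the conditional expectation and probability. Let $\Phi_0(t,s)$ be the transition matrix of $\dot x=A(t)x$, and let $\Phi(t,s)$ be that of \eqref{sde} with $D_l=0$. Denote $V(t)=\E_\C\|x(t)\|^2$.

Under Assumption \ref{as1} below, $\E_\C x(t)$ is the noise-free solution $\bar x(t)=\Phi_0(t,0)x_0$. Moreover, $V=\mathrm{tr}\,Q$, where $Q(0)=x_0x_0^\top$ and
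\begin{equation}\label{lyap}
\dot Q=AQ+QA^\top+\sum_l\big[B_lQB_l^\top+B_l\bar xD_l^\top+D_l\bar x^\top B_l^\top+D_lD_l^\top\big].
\end{equation}
This equation contains the random coefficients but not the Brownian motion.

\begin{definition}\rm
Given a function $\tau(t)\to\infty$, the almost sure and conditional mean square exponents of \eqref{sde} in the time $\tau$ are
\[
\las=\limsup_{t\to\infty}\frac{\log\|x(t)\|}{\tau(t)},\qquad
\lms=\limsup_{t\to\infty}\frac{\log V(t)}{2\tau(t)}.
\]
The noise-free exponent $\lambda_0$ is defined as $\las$, with $\bar x$ in place of $x$. Infinite values are allowed.
\end{definition}

\section{Asymptotic growth rates of the solutions}\label{sec:stability}

Denote $I_A(t)=\int_0^t\|A(s)\|ds$ and $I_B(t)=\int_0^t\sum_l\|B_l(s)\|^2ds$.

\begin{assumption}\label{as1}\rm
The $\sigma$-field $\C$ is independent of $w$. Almost surely, $I_A(t)$, $I_B(t)$ and $\int_0^t\sum_l\|D_l(s)\|^2ds$ are finite for all $t$.
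\end{assumption}

\begin{remark}\rm
For \eqref{err}, the independence means that the measurement matrices are independent of the link noises, as in \cite{FCL}. Conditioning on $\C$ then freezes the coefficients. We therefore treat them as deterministic in the proofs of this section.
\end{remark}

The argument has four steps. Lemmas \ref{l1}--\ref{l4} are proved in Appendix \ref{app}.

(I) We show that every entry of a long matrix product is controlled by the same entry of its short subproducts.

\begin{lemma}\label{l1}\rm
There is an integer $d=d(n)$ such that, for all $j\ge1$, $u,v\in\R^n$ and $X_1,\dots,X_j\in\R^{n\times n}$,
\[
|u^\top X_{[j]}v|\le K^j\max_{S\subseteq[j],\ 1\le|S|\le d}\ |u^\top X_Sv|\prod_{i\in[j]\setminus S}\|X_i\|.
\]
\end{lemma}

(II) We apply this to an equation without drift. Let $C_l$ be deterministic matrix functions on $[0,T]$, and let
\begin{equation}\label{block}
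d\Psi(t)=\sum_lC_l(t)\Psi(t)\,dw_l,\qquad\Psi(0)=I_n,\qquad\int_0^T\sum_l\|C_l(t)\|^2dt\le1.
\end{equation}
Write $\Psi=\Psi(T)$ and $p=p(w)=u^\top\Psi v$. Picard iteration gives the orthogonal expansion $p=\sum_{j\ge0}p_j$, where $p_0=u^\top v$ and
\[
p_j=\sum_{l_1,\dots,l_j}\int_{0<t_1<\dots<t_j<T}u^\top C_{l_j}(t_j)\cdots C_{l_1}(t_1)v\;dw_{l_1}(t_1)\cdots dw_{l_j}(t_j).
\]

\begin{lemma}\label{l2}\rm
For \eqref{block}, let $\sigma^2$ be the variance of $p$. Then
\[
\|p_j\|_{L^2}\le\frac{K^j}{\sqrt{j!}}\,\sigma\quad(j\ge1),\qquad\|p-p_0\|_{L^4}\le K\sigma.
\]
\end{lemma}

With $\|u\|\|v\|$ in place of $\sigma$, these bounds are standard. Here $\sigma$ may be arbitrarily smaller than $\|u\|\|v\|$, and this is what allows degenerate noise.

(III) We deduce that a solution of \eqref{block} is seldom much smaller than its root mean square, and that its mean logarithm is stable under perturbations.

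\begin{lemma}\label{l3}\rm
Consider \eqref{block}.

(i) Let $U,Y\in\R^{n\times n}$ and $R=\|U\Psi Y\|_F$, with $\|R\|_{L^2}>0$. Then $R>0$ a.s., and
\[
\big\|\log(R/\|R\|_{L^2})\big\|_{L^q}\le K_q,\qquad1\le q<\infty.
\]

(ii) Let $w'$ be an independent copy of $w$, and let $w_\phi=w\cos\phi+w'\sin\phi$. If $\|p\|_{L^2}>0$ and $0<\phi\le1$, then
\[
\E\min\big\{1,|p(w_\phi)/p(w)-1|\big\}\le K\sqrt\phi.
\]
\end{lemma}

Part (i) also covers a vector $Y$, by adding zero columns.

\begin{lemma}\label{l4}\rm
For \eqref{block}, let $\Psi'$ be the value at $T$ of the solution of
\[
d\Psi'(t)=\sum_lC_l(t)\Psi'(t)\big[\gamma_l(t)\,dw_l+g_l(t)\,dt\big],\qquad\Psi'(0)=I_n,
\]
where $\gamma_l,g_l$ are deterministic scalar functions. For invertible $U,Y$, denote
\[
\Delta=\big|\E\log\|U\Psi'Y\|_F-\E\log\|U\Psi Y\|_F\big|.
\]

(i) If $\gamma_l=1$ and $\int_0^T\sum_lg_l^2\,dt\le\delta^2$ with $0\le\delta\le1$, then $\Delta\le K\delta$.

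(ii) If $g_l=0$ and $\sqrt{1-\delta}\le\gamma_l\le1$ with $0\le\delta\le1/4$, then $\Delta\le K\delta^{1/5}$.
\end{lemma}

(IV) Finally, we cut the time axis into intervals on which \eqref{block} applies. On an interval $[s,s']$, put $C_l(t)=\Phi_0(t,s)^{-1}B_l(t)\Phi_0(t,s)$. Then
\begin{equation}\label{factor}
\Phi(s',s)=\Phi_0(s',s)\Psi,
\end{equation}
where $\Psi$ solves the equation in \eqref{block} on $[s,s']$. We call the interval \emph{short} if
\[
e^{4(I_A(s')-I_A(s))}\big(I_B(s')-I_B(s)\big)\le1.
\]
Since $\|\Phi_0(t,s)^{\pm1}\|\le e^{I_A(t)-I_A(s)}$, the integral condition in \eqref{block} holds on every short interval. Denote
\[
\ell(t)=1+\frac{I_A(t)+I_B(t)}{\log\big(2+I_A(t)/I_B(t)\big)},
\]
with $\ell(t)=1$ if $I_B(t)=0$. The fraction is continuous, nondecreasing in $I_A$ and in $I_B$, and homogeneous of degree one in the pair.

\begin{theorem}\label{th1}\rm
For \eqref{sde}, suppose that Assumption \ref{as1} holds. Fix $t\ge0$ and $U\in\R^{n\times n}$. On the event $\{\E_\C\|Ux(t)\|^2>0\}$, denote
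\[
\Xi=\log\frac{\|Ux(t)\|^2}{\E_\C\|Ux(t)\|^2}.
\]
Then, almost surely on this event, for $1\le q<\infty$ and $z>0$,
\begin{equation}\label{main}
\big(\E_\C|\Xi|^q\big)^{1/q}\le K_q\,\ell(t),\qquad
P_\C\big\{|\Xi|\ge K\ell(t)+z\big\}\le\frac{K\ell(t)}{z^2}.
\end{equation}
\end{theorem}

\begin{proof}
We first remove the additive noise. For a constant $c>0$, the vector $(x^\top,c)^\top$ solves a homogeneous equation in dimension $n+1$, with coefficients
\[
\begin{bmatrix}A&0\\0&0\end{bmatrix},\qquad\begin{bmatrix}B_l&D_l/c\\0&0\end{bmatrix}.
\]
Its value of $\ell(t)$ tends to the original one as $c\to\infty$. With the matrix $\mathrm{diag}(U,0)$, the variable $\Xi$ is unchanged. Hence we may assume that $D_l=0$. We may also assume that $I_B(t)>0$, since otherwise $\Xi=0$.

Put $y=2+I_A(t)/I_B(t)$ and $h=\frac18\log y$. An interval on which $I_A/h+e^{4h}I_B$ increases by at most one is short. Using $\sqrt y\le y/\log y$, we get a partition $0=t_0<\dots<t_m=t$ into short intervals with
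\[
m\le1+\frac{8I_A(t)}{\log y}+\sqrt y\,I_B(t)\le1+\frac{9I_A(t)+2I_B(t)}{\log y}\le9\ell(t).
\]

Let $\mathcal F_k$ be generated by $w$ up to time $t_k$, and let $M_k=\E[\|Ux(t)\|^2\mid\mathcal F_k]$. By the independence of the increments,
\[
M_k=\|U_kx(t_k)\|^2,\qquad U_k=\big(\E[\Phi(t,t_k)^\top U^\top U\Phi(t,t_k)]\big)^{1/2}.
\]
By \eqref{factor}, $\sqrt{M_k}=\|U_k\Phi_0(t_k,t_{k-1})\Psi\,x(t_{k-1})\|$, where $\Psi$ is independent of $\mathcal F_{k-1}$. Given $\mathcal F_{k-1}$, the second moment of this variable is $M_{k-1}$. Thus Lemma \ref{l3}(i) shows inductively that $M_k>0$ a.s., and that $\zeta_k=\log(M_k/M_{k-1})$ satisfies
\[
\E\big[|\zeta_k|^q\mid\mathcal F_{k-1}\big]^{1/q}\le K_q.
\]

Since $\Xi=\sum_{k=1}^m\zeta_k$, Minkowski's inequality gives the first bound. Also, $\sum_k\E[\zeta_k\mid\mathcal F_{k-1}]$ is bounded by $Km$ in absolute value. The rest of $\Xi$ is a sum of martingale differences with variance at most $Km$. Chebyshev's inequality gives the second bound.
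\end{proof}

Denote $\omega(\varepsilon)=(1+\varepsilon)/\log(2+1/\varepsilon)$ for $\varepsilon>0$, and $\omega(0)=0$.

\begin{theorem}\label{th2}\rm
For \eqref{sde}, suppose that Assumption \ref{as1} holds and that

(a.1) $\|A(t)\|\le a(t)$ for a deterministic locally integrable function $a$, and $\tau(t)=\int_0^ta(s)ds\to\infty$;

(a.2) $\varepsilon=\limsup_{t\to\infty}I_B(t)/\tau(t)<\infty$ a.s.

\noindent Then, almost surely, $\lambda_0\le\lms$ and
\begin{equation}\label{gap}
\lms-K\omega(\varepsilon)\le\las\le\lms.
\end{equation}
In particular, if $I_B(t)=o(\tau(t))$ a.s., then $\las=\lms\ge\lambda_0$ a.s.
\end{theorem}

\begin{proof}
Jensen's inequality gives $\|\bar x(t)\|^2\le V(t)$, so $\lambda_0\le\lms$.

For the upper bound, choose $s_k$ with $\tau(s_k)=k$. On $[s_{k-1},s_k]$, the process $\Phi_0(s_k,t)x(t)$ is a square integrable martingale with terminal value $x(s_k)$. Also, $\|\Phi_0(s_k,t)^{-1}\|\le3$ there. By Doob's inequality,
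\[
P\Big\{\sup_{s_{k-1}\le t\le s_k}\|x(t)\|^2>9k^2V(s_k)\Big\}\le k^{-2}.
\]
The Borel--Cantelli lemma gives $\las\le\lms$.

For the lower bound, we may assume that $\lms>-\infty$. Choose $t_k\to\infty$ with $V(t_k)>0$, along which $\lms$ is attained. By (a.1) and (a.2), $\limsup\ell(t)/\tau(t)\le\omega(\varepsilon)$. Apply \eqref{main} with $U=I_n$ and $z=\tau(t_k)^{2/3}$. The probability of the event
\[
\log\|x(t_k)\|^2\ge\log V(t_k)-K\ell(t_k)-\tau(t_k)^{2/3}
\]
tends to one. Hence this event occurs for infinitely many $k$ almost surely. Dividing by $2\tau(t_k)$ completes the proof.
\end{proof}

\begin{remark}\rm
By Theorem \ref{th2}, weak It\^o noise of any structure lowers the noise-free exponent by at most $\mathcal O(1/\log(1/\varepsilon))$. This is a quantitative, nonstationary counterpart of the lower bounds in \cite{LY,FGQ}. For deterministic coefficients and $x_0$, $V$ is the ordinary second moment. For random coefficients, the unconditional second moment can have a larger exponent, even without noise.
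\end{remark}

We now turn to the dependence on the coefficients at a fixed noise level. Denote the top almost sure exponent by $\lambda=\limsup_{t\to\infty}t^{-1}\log\|\Phi(t,0)\|$.

\begin{theorem}\label{th3}\rm
For \eqref{sde} with $D_l=0$, suppose that Assumption \ref{as1} holds and that $\|A(t)\|+\sum_l\|B_l(t)\|^2\le\rho$ for a constant $\rho>0$. Then
\begin{equation}\label{lln}
\lambda=\limsup_{t\to\infty}t^{-1}\E_\C\log\|\Phi(t,0)\|\quad\text{a.s.}
\end{equation}
Let $0\le\delta_1,\delta_2\le1/16$, and let $g_l,\gamma_l$ be $\C$-measurable scalar processes with $\sum_lg_l^2\le\rho\delta_1^2$ and $|\gamma_l-1|\le\delta_2$. Let $\lambda'$ be the top exponent for the coefficients
\[
A'=A+\sum_lg_lB_l,\qquad B_l'=\gamma_lB_l.
\]
Then $|\lambda'-\lambda|\le K\rho\,(\delta_1+\delta_2^{1/5})$ a.s.
\end{theorem}

\begin{proof}
By rescaling time, we may take $\rho=1$. Every equation used below then has a drift matrix of norm at most $2$, and noise matrices whose squared norms sum to at most $2$. Hence the intervals $[(k-1)/8,k/8]$ are short for each of them.

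Let $G_k=\Phi(k/8,(k-1)/8)$. These matrices are independent and invertible. Denote $Z_m=\log\|G_m\cdots G_1\|_F$, and let $\E_k$ integrate over $G_k$ only. By \eqref{factor} and Lemma \ref{l3}(i), applied with the other factors fixed,
\[
\|Z_m-\E_kZ_m\|_{L^4}\le K.
\]
The $k$th increment of the Doob martingale of $Z_m$ is $\E[Z_m-\E_kZ_m\mid G_1,\dots,G_k]$. Burkholder's inequality therefore gives $\|Z_m-\E Z_m\|_{L^4}\le K\sqrt m$. By the Borel--Cantelli lemma, $Z_m-\E Z_m=o(m)$ a.s.

By Doob's inequality, $\sup_{0\le s\le1/8}\|\Phi(m/8+s,m/8)\|$ has a second moment bounded in $m$. Its logarithm is thus $o(m)$, both almost surely and in mean. So both sides of \eqref{lln} equal $\limsup_m8\E Z_m/m$.

Next, change $A$ to $A'$ and keep $B_l$. Replace the factors $G_k$ one at a time by independent copies of the new factors. With the other factors fixed, Lemma \ref{l4}(i) shows that each replacement changes $\E Z_m$ by at most $K\delta_1$. Hence the exponent changes by at most $K\delta_1$.

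Finally, keep $A'$, and compare both $B_l$ and $\gamma_lB_l$ with $(1+\delta_2)B_l$. The ratios $1/(1+\delta_2)$ and $\gamma_l/(1+\delta_2)$ lie in $[\sqrt{1-4\delta_2},1]$. By the same replacement argument and Lemma \ref{l4}(ii), each of the two comparisons changes the exponent by at most $K\delta_2^{1/5}$.
\end{proof}

\section{Convergence rates of the algorithm}\label{sec:algorithm}

In this section $\C$ is generated by the measurement matrices, and the exponents refer to \eqref{err}.

\begin{assumption}\label{as2}\rm
The process $\mathcal H$ is measurable and independent of all link noises, and $\|\mathcal H(t)\|\le\rho_0$ for a constant $\rho_0$.
\end{assumption}

\begin{theorem}\label{th4}\rm
For \eqref{alg} over any fixed digraph, suppose that Assumption \ref{as2} holds.

(i) If $\beta(t)\to0$ and $\tau(t)=\int_0^t(\alpha+\beta)ds\to\infty$, then $\las=\lms\ge\lambda_0$ a.s.

(ii) If $\alpha(t)+\beta(t)=\mathcal O(1/t)$, then the same conclusion holds with $\tau(t)=\log(1+t)$.

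(iii) Let the gains be constant and $\sigma_{ji}=0$. Fix $\alpha$ and the edge set, and let $\pi$ be the vector formed by $\beta$ and the link parameters $a_{ij},\nu_{ji}$. For each compact box $\Pi$ in the open positive orthant, there is a constant $C$ such that the top exponent satisfies
\[
|\lambda(\pi')-\lambda(\pi)|\le C\|\pi'-\pi\|^{1/5}\quad\text{a.s.},\qquad\pi,\pi'\in\Pi.
\]
The constant depends on $\mathcal H$ only through $\rho_0$.
\end{theorem}

\begin{proof}
In \eqref{err}, we have $\|A\|\le C(\alpha+\beta)$ and $\sum_l\|B_l\|^2\le C\beta^2$ for some constant $C$. In case (i), $\int_0^t\beta^2ds=o(\tau(t))$. In case (ii), we can take $a(t)=C/(1+t)$ with a larger $C$, and $I_B$ is bounded. Multiplying $\tau$ by a constant rescales all exponents alike, so Theorem \ref{th2} gives (i) and (ii).

In case (iii), the noise matrices are $B_{ij}=\beta a_{ij}\nu_{ji}E_{ij}$. Passing from $\pi$ to $\pi'$ is the perturbation of Theorem \ref{th3} with
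\[
g_{ij}=\frac{\beta'a_{ij}'-\beta a_{ij}}{\beta a_{ij}\nu_{ji}},\qquad
\gamma_{ij}=\frac{\beta'a_{ij}'\nu_{ji}'}{\beta a_{ij}\nu_{ji}}.
\]
Both $g_{ij}$ and $\gamma_{ij}-1$ are $\mathcal O(\|\pi'-\pi\|)$, uniformly on $\Pi$. This proves the bound for nearby points. For the others, divide the segment from $\pi$ to $\pi'$ into a bounded number of pieces.
\end{proof}

\begin{remark}\rm
In cases (i) and (ii), the almost sure exponent is obtained exactly from \eqref{lyap}, and the link noises cannot improve on the noise-free exponent. With additive noises, the error typically decays polynomially. If the gains decay more slowly than $1/t$, then $\las$ and $\lms$ in (i) are typically both zero. Part (i) is therefore mainly of interest for purely multiplicative noises, whereas (ii) identifies the polynomial order.
\end{remark}

For completeness, we also settle mean square convergence without a rate, for square integrable consensus gains and balanced digraphs. The argument is elementary.

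\begin{proposition}\label{pr1}\rm
Suppose that Assumption \ref{as2} holds, the digraph is balanced, and $\int_0^\infty\beta^2dt<\infty$. Then $\E\|e(t)\|^2\to0$ for all initial estimates if and only if $\Phi_0(t,0)\to0$ a.s.
\end{proposition}

\begin{proof}
For a balanced digraph, $\mathcal L+\mathcal L^\top$ is positive semidefinite. Hence $\|\Phi_0(t,s)\|\le1$ for $t\ge s$. Variation of constants and It\^o's isometry give
\[
0\le V(t)-\|\Phi_0(t,0)e(0)\|^2\le C\int_0^t\|\Phi_0(t,s)\|^2\beta^2(s)\big(1+V(s)\big)ds.
\]
By Gronwall's inequality, $V$ is bounded by a deterministic constant. If $\Phi_0(t,0)\to0$, then $\Phi_0(t,s)=\Phi_0(t,0)\Phi_0(s,0)^{-1}\to0$ for every $s$. Dominated convergence gives $V(t)\to0$ a.s., and then $\E V(t)\to0$. Conversely, $\|\Phi_0(t,0)e(0)\|^2$ is nonincreasing and at most $V(t)$. It therefore tends to zero a.s. if $\E V(t)\to0$.
\end{proof}

Thus any condition that ensures noise-free convergence in this setting, such as that of \cite[Theorem 3]{FCL}, also ensures mean square convergence with both kinds of noise.

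\section{An example}\label{sec:example}

We show that $\omega(\varepsilon)$ in \eqref{gap} has the optimal order for every $n\ge2$. It suffices to treat $n=2$, since zero blocks can be added.

\begin{proposition}\label{pr2}\rm
For every sufficiently small $\eta>0$, there is a planar equation \eqref{sde} with $r=1$, $D_1=0$ and deterministic periodic coefficients satisfying $\|A\|\le1$ and $\|B_1\|^2\le\eta$, such that, for $\tau(t)=t$,
\[
\lms\ge\lambda_0=0,\qquad\las\le-\frac{1}{64\,(1+\log(1/\eta))}\quad\text{a.s.}
\]
\end{proposition}

\begin{proof}
Put $h=\frac14\log(1/\eta)$, $J=\mathrm{diag}(1,-1)$, $W=\mathbf e_2\mathbf e_1^\top$ and $x_0=v=(1,1)^\top/\sqrt2$. One period consists of four phases:
\begin{center}
\begin{tabular}{c|cccc}
length&$h$&$1$&$h$&$2h$\\\hline
$A$&$J$&$0$&$-J$&$vv^\top-I_2$\\
$B_1$&$0$&$\sqrt\eta\,W$&$0$&$0$
\end{tabular}
\end{center}
We have $W^2=0$ and $\sqrt\eta\,e^{-hJ}We^{hJ}=W$. So the transition matrix over the $k$th period is
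\[
G^2(I_2+\xi_kW),\qquad G=vv^\top+e^{-h}(I_2-vv^\top),
\]
where the $\xi_k$ are independent standard normal variables. Since $Gv=v$, the noise-free solution is periodic and $\lambda_0=0$.

The product of the transition matrices is conjugate, by $G$, to the product of the matrices $G(I_2+\xi_kW)G$. As $h\to\infty$, the norm of the latter matrix tends to $|1+\xi_k/2|$, and it is always at most $1+|\xi_k|$. By the reverse Fatou lemma, symmetry, and the inequality $\log|1-y|\le-y+y^2$ for $y\ge0$,
\[
\limsup_{h\to\infty}\E\log\|G(I_2+\xi_1W)G\|\le\frac12\E\log\Big|1-\frac{\xi_1^2}4\Big|\le\frac12\Big(-\frac14+\frac3{16}\Big)=-\frac1{32}.
\]
For small $\eta$, the expectation is thus at most $-1/64$. The period is $1+\log(1/\eta)$, and the logarithm of the largest growth factor inside the $k$th period is $o(k)$ a.s. The strong law of large numbers gives the claim.
\end{proof}

In this example $\varepsilon=\eta/(1+\log(1/\eta))$, so the gap is of order $\omega(\varepsilon)$ as $\varepsilon\to0$.

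For $\varepsilon$ bounded away from zero, take $dx=b(t)x\,dw_1$ with a deterministic scalar function $b$ and $\|x_0\|=1$. Then $V(t)=e^{I_B(t)}$, while $\|x(t)\|$ is a nonnegative martingale and hence is bounded a.s. Thus $\lms=\varepsilon/2$ and $\las\le0$, and the gap is again at least a constant times $\omega(\varepsilon)$. This holds for every $b$ and $\tau$. So the condition $I_B=o(\tau)$ for the equality of the exponents cannot be weakened.

\section{Conclusions}\label{sec:conclusions}

For linear It\^o equations with coefficients independent of the Brownian motion, we have compared sample paths with conditional second moments without stationarity or nondegeneracy. The bound on the gap between the exponents has the optimal order in dimension at least two, and it is zero when $I_B=o(\tau)$. For bounded homogeneous equations, the top exponent is continuous under the perturbations of Theorem \ref{th3}. Both results apply to decentralized estimation with multiplicative link noises.

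Several questions remain. Our proof gives no explicit dependence of $K$ on the dimension, and hence on the network size. We do not claim that the H\"older order $1/5$ is optimal. Coefficients that depend on the past of the noise, as in feedback systems, are not covered.

\appendices
\section{Supplementary lemmas and proofs}\label{app}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use two classical lemmas.

\begin{lemma}[See \cite{Higman}]\label{higman}\rm
In every infinite sequence of finite words over a finite alphabet, some word is a subsequence of a later word.
\end{lemma}

\begin{lemma}[{See \cite[Section 3.9]{Tit}}]\label{landau}\rm
Let $F$ be analytic on $|z-z_0|\le20$, with $|F(z)|<e^\Lambda|F(z_0)|$ there and $\Lambda>1$. Let $\mathcal Z$ list its zeros in $|z-z_0|\le10$, with multiplicity. Then, for an absolute constant $C$,
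\[
\Big|\frac{F'(z)}{F(z)}-\sum_{\zeta\in\mathcal Z}\frac1{z-\zeta}\Big|\le C\Lambda,\qquad|z-z_0|\le5.
\]
Moreover, $|\mathcal Z|\le\Lambda/\log2$ by Jensen's formula.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{l1}:}
Let $\Sigma=[n]^2$ index the matrix entries, and let $\mathbf E_\iota$, $\iota\in\Sigma$, be the matrix units. The space of multilinear maps $(\R^{n\times n})^j\to\R^{n\times n}$ has the basis of monomials
\[
\langle\iota,\kappa\rangle=\mathbf E_\iota\prod_{i=1}^j(X_i)_{\kappa_i},\qquad\iota\in\Sigma,\ \kappa\in\Sigma^j.
\]
Order them lexicographically by the word $\iota\kappa$. The leading monomial of a nonzero map is the largest one with a nonzero coefficient. Let $\mathcal R_j$ be the subspace spanned by all maps
\[
X_S\prod_{i\in[j]\setminus S}(X_i)_{\kappa_i},\qquad S\subsetneq[j],\ \kappa_i\in\Sigma.
\]

We claim that $X_{[d]}\in\mathcal R_d$ for some $d$. Otherwise, no coset $X_{[j]}+\mathcal R_j$ contains zero. Choose in each coset an element $f_j$ with the smallest possible leading monomial $\langle\iota^j,\kappa^j\rangle$. Infinitely many $j$ share the same $\iota^j$. By Lemma \ref{higman}, there are $j<k$ among them such that $\kappa^j$ occurs in $\kappa^k$ at some set of positions $S\subsetneq[k]$. Consider
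\[
f=f_j\big((X_i)_{i\in S}\big)\prod_{i\in[k]\setminus S}(X_i)_{\kappa^k_i}.
\]
Since $f_j\in X_{[j]}+\mathcal R_j$, the map $f$ is a combination of ordered products over subsets of $S$, with scalar multilinear coefficients. Hence $f\in\mathcal R_k$.

Inserting fixed letters at fixed positions preserves the lexicographic order. So the leading monomial of $f$ is $\langle\iota^k,\kappa^k\rangle$. Subtracting a suitable multiple of $f$ from $f_k$ gives an element of the same coset with a smaller leading monomial. This contradiction proves the claim.

We thus have an identity
\begin{equation}\label{identity}
X_d\cdots X_1=\sum_{S\subsetneq[d]}c_S\big((X_i)_{i\notin S}\big)X_S,
\end{equation}
where the $c_S$ are scalar multilinear forms. There is $K\ge1$ such that $\sum_S|c_S|\le K$ whenever all $\|X_i\|=1$.

Now take a product of $j$ matrices of norm one. Apply \eqref{identity} to the $d$ rightmost factors of every term that has more than $d$ factors, and repeat. Each round shortens these terms and keeps their leftmost factor. After at most $j$ rounds, $X_{[j]}$ is a combination of products $X_S$ with $1\le|S|\le d$, and the absolute values of the coefficients sum to at most $K^j$. This proves the lemma for matrices of norm one. The general case follows by homogeneity. \qed

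\medskip
\noindent{\bf Proof of Lemma \ref{l2}:}
Let $\mathcal T_j=\{0<t_1<\dots<t_j<T\}$, and write $X_i=C_{l_i}(t_i)$. By It\^o's isometry and Lemma \ref{l1},
\[
\|p_j\|_{L^2}^2\le K^{2j}\sum_{s=1}^{\min\{d,j\}}\ \sum_{|S|=s}\ \sum_{l_1,\dots,l_j}\int_{\mathcal T_j}|u^\top X_Sv|^2\prod_{i\notin S}\|X_i\|^2\,dt_1\cdots dt_j.
\]
Up to a null set, $\mathcal T_s\times\mathcal T_{j-s}$ is a disjoint union of copies of $\mathcal T_j$, one for each set $S$ of positions taken by the first $s$ coordinates after sorting. Hence the term with index $s$ equals
\[
\|p_s\|_{L^2}^2\,\frac1{(j-s)!}\Big(\int_0^T\sum_l\|C_l\|^2dt\Big)^{j-s}.
\]
Since $1/(j-s)!\le j^d/j!\le2^{jd}/j!$ and $\sum_{s\ge1}\|p_s\|_{L^2}^2=\sigma^2$, the first bound follows. Hypercontractivity \cite[Chapter 5]{Janson} gives $\|p_j\|_{L^4}\le3^{j/2}\|p_j\|_{L^2}$. Summing over $j\ge1$ gives the second bound. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{l3}:}
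(i) The positive part of the logarithm has bounded moments by Markov's inequality. Some entry $p$ of $U\Psi Y$ satisfies $\|p\|_{L^2}\ge\|R\|_{L^2}/n$, and $R\ge|p|$. It therefore suffices to bound $\|\log^+(1/|p|)\|_{L^q}$ when $\|p\|_{L^2}=1$. By Lemma \ref{l2}, $\|p\|_{L^4}\le K$. The Paley--Zygmund inequality then gives
\begin{equation}\label{pz}
P\{|p|\ge1/2\}\ge c_0,
\end{equation}
where $c_0>0$ depends only on $n$.

Expanding the iterated integrals shows that $p_j(w_\phi)$ is a homogeneous polynomial of degree $j$ in $(\cos\phi,\sin\phi)$. Write it as $\sum_{|k|\le j}c_{jk}e^{\mathrm ik\phi}$. Every $w_\phi$ is a standard Brownian motion, so Parseval's identity gives $\sum_k\E|c_{jk}|^2=\|p_j\|_{L^2}^2$. For $y\ge20$, put $\Gamma_y=\sum_je^{jy}\sum_k|c_{jk}|$. By Lemma \ref{l2},
\begin{equation}\label{gamma}
\|\Gamma_y\|_{L^2}\le\sum_{j\ge0}e^{jy}\sqrt{2j+1}\,\frac{K^j}{\sqrt{j!}}<\infty.
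\end{equation}
Thus $F(z)=\sum_{j,k}c_{jk}e^{\mathrm ikz}$ is almost surely entire and $2\pi$-periodic, and $|F|\le\Gamma_y$ on $|\mathrm{Im}\,z|\le y$. For each real $\phi$, we have $F(\phi)=p(w_\phi)$ a.s.

Let $\mu=\max_{\phi\in\R}|F(\phi)|=|F(\phi_0)|$, and suppose for the moment that $\mu>0$. The three lines theorem gives $|F(z)|\le\mu(\Gamma_y/\mu)^{|\mathrm{Im}\,z|/y}$ on the strip. So Lemma \ref{landau} applies at $z_0=\phi_0$ with
\begin{equation}\label{Lambda}
\Lambda=2+\frac{20}y\log\frac{\Gamma_y}\mu.
\end{equation}
Integrate the analytic function in that lemma from $\phi_0$ to $\phi$, and take real parts. This gives
\[
0\le\log\frac\mu{|F(\phi)|}\le\pi C\Lambda+\sum_{\zeta\in\mathcal Z}\log^+\frac{10}{|\phi-\zeta|},\qquad|\phi-\phi_0|\le\pi.
\]
Let $L^q(d\phi)$ refer to the normalized measure on a period. Each summand has a bounded $L^q(d\phi)$ norm, and $|\mathcal Z|\le2\Lambda$. Hence
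\begin{equation}\label{circle}
\big\|\log(\mu/|F|)\big\|_{L^q(d\phi)}\le C_q\Lambda,
\end{equation}
where $C_q$ depends only on $q$.

Fix $L>0$, and denote
\[
X(\phi)=\min\{L,\log^+(1/|F(\phi)|)\},\qquad X_*=\min\{L,\log^+(1/\mu)\}.
\]
If $X_*<L$, then $X(\phi)\le X_*+\log(\mu/|F(\phi)|)$ and $\log(\Gamma_y/\mu)\le\log^+\Gamma_y+X_*$. If $X_*=L$, which includes the case $\mu=0$, then $X(\phi)\le X_*$. In both cases, using \eqref{Lambda} and \eqref{circle} in the first,
\[
\|X\|_{L^q(d\phi)}\le\Big(1+\frac{20C_q}y\Big)X_*+C_q\big(2+\log^+\Gamma_y\big).
\]
The law of $X(\phi)$ does not depend on $\phi$. By Fubini's theorem and \eqref{gamma},
\begin{equation}\label{boot}
\|X(0)\|_{L^q}\le\Big(1+\frac{20C_q}y\Big)\|X_*\|_{L^q}+C(n,q,y).
\end{equation}

Now $X_*\le\min\{X(0),X(\pi/2)\}$, and $F(0)=p(w)$ is independent of $F(\pi/2)=p(w')$. We have $X_*\le1$ if $|F(\pi/2)|\ge1/2$, and $X_*\le X(0)$ otherwise. By \eqref{pz},
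\[
\|X_*\|_{L^q}\le1+(1-c_0)^{1/q}\|X(0)\|_{L^q}.
\]
Choose $y=y(n,q)$ so large that $(1+20C_q/y)(1-c_0)^{1/q}<1$. Since $X(0)\le L$, we can solve \eqref{boot} for $\|X(0)\|_{L^q}$. The resulting bound $K_q$ does not depend on $L$. Letting $L\to\infty$ proves (i).

(ii) Again let $\|p\|_{L^2}=1$, and take $y=20$. Since $\mu\ge|p(w)|$, part (i) and \eqref{gamma} give $\E\Lambda\le K$.

Consider $\psi\in[\phi_0-\pi,\phi_0+\pi]$. Those $\psi$ for which $[\psi,\psi+\phi]$ comes within distance $\sqrt\phi$ of $\mathcal Z$ form a set of measure at most $6\Lambda\sqrt\phi$. For any other $\psi$, the function $F$ has no zero on this segment, and Lemma \ref{landau} gives $|F'/F|\le(C+2)\Lambda/\sqrt\phi$ there. Hence
\[
\big|\log\big(F(\psi+\phi)/F(\psi)\big)\big|\le(C+2)\Lambda\sqrt\phi.
\]
Using $\min\{1,|e^s-1|\}\le2|s|$ and periodicity, we obtain
\[
\int_0^{2\pi}\min\big\{1,|F(\psi+\phi)/F(\psi)-1|\big\}\,d\psi\le K\Lambda\sqrt\phi.
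\]
The law of $(F(\psi),F(\psi+\phi))$ does not depend on $\psi$. Taking expectations proves (ii). \qed

\medskip
\noindent{\bf Proof of Lemma \ref{l4}:}
We may assume that $\delta>0$. Denote $R=\|U\Psi Y\|_F$ and $R'=\|U\Psi'Y\|_F$.

(i) Let $\mathcal E=\exp\big(\sum_l\int g_l\,dw_l-\frac12\sum_l\int g_l^2\,dt\big)$. The Cameron--Martin formula gives $\E\log R'=\E[\mathcal E\log R]$. Also, $\E\mathcal E=1$ and $\|\mathcal E-1\|_{L^2}^2\le e^{\delta^2}-1\le2\delta^2$. By Lemma \ref{l3}(i),
\[
\Delta=\big|\E\big[(\mathcal E-1)\log(R/\|R\|_{L^2})\big]\big|\le K\delta.
\]

(ii) Take independent standard Brownian motions $w^0,w^1,w^2$, and define
\[
\sqrt\delta\,d\hat w_l=\sqrt{\gamma_l^2-1+\delta}\;dw_l^1+\sqrt{1-\gamma_l^2}\;dw_l^2,\qquad w=\sqrt{1-\delta}\,w^0+\sqrt\delta\,\hat w.
\]
Then $w$ and $\hat w$ are standard Brownian motions, and $\hat w$ is independent of $w^0$. Let $\Psi$ be driven by $w$. The iterated integral expansion shows that $\E[\Psi\mid w^0,w^1]$ has the law of $\Psi'$, so we take it as $\Psi'$.

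In the same way, $\Psi^0(t)=\E[\Psi(t)\mid w^0]$ solves \eqref{block} with the coefficients $\sqrt{1-\delta}\,C_l$ and the noise $w^0$. It\^o's product rule gives $\Psi(t)=\Psi^0(t)\hat\Psi(t)$, where
\[
d\hat\Psi=\sum_l\hat C_l\hat\Psi\,d\hat w_l,\qquad\hat\Psi(0)=I_n,\qquad\hat C_l=\sqrt\delta\,(\Psi^0)^{-1}C_l\Psi^0.
\]
The matrices $\Psi^0(t)$ and $\Psi^0(t)^{-1}$ solve linear equations. By It\^o's formula and Gronwall's inequality, their fourth moments are at most $K$. Hence the event
\[
\Omega_0=\Big\{\int_0^T\sum_l\|\hat C_l\|^2dt\le1\Big\},
\]
which depends on $w^0$ only, has probability at least $1-K\delta$.

Let $p,p',p^0$ be corresponding entries of $U\Psi Y$, $U\Psi'Y$ and $U\Psi^0(T)Y$. If $p=0$ a.s., then all three vanish. Suppose that $\|p\|_{L^2}>0$. Since
\begin{equation}\label{scale}
\|p^0_j\|_{L^2}=(1-\delta)^{j/2}\|p_j\|_{L^2},
\end{equation}
Lemma \ref{l3}(i) shows that $p$ and $p^0$ are nonzero a.s. Let $\hat\sigma^2$ be the conditional variance of $p$ given $w^0$, and denote $\chi=\min\{1,\hat\sigma/|p^0|\}$. We claim that
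\begin{equation}\label{chi}
\E\chi\le K\delta^{1/4}.
\end{equation}

To see this, let $\tilde p$ be obtained from $p$ by replacing $\hat w$ with an independent copy. On $\Omega_0$, Lemma \ref{l2} applies to $\hat\Psi$ given $w^0$. So $p-\tilde p$ has conditional variance $2\hat\sigma^2$ and conditional fourth moment at most $K\hat\sigma^4$. By the Paley--Zygmund inequality, $|p-\tilde p|\ge\hat\sigma$ with conditional probability at least $c_1=c_1(n)>0$. By Chebyshev's inequality, $|p|\le|p^0|+\sqrt{2/c_1}\,\hat\sigma$ except with conditional probability at most $c_1/2$. Consequently,
\[
\chi\le K\,\E\big[\min\{1,|\tilde p/p-1|\}\mid w^0\big]\quad\text{on }\Omega_0.
\]
The pair $(p,\tilde p)$ has the law of $(p(w),p(w_\phi))$ with $\cos\phi=1-\delta$, and here $\phi\le2\sqrt\delta\le1$. Lemma \ref{l3}(ii) and the bound on $P(\Omega_0)$ now give \eqref{chi}.

Let $Z$ be the largest of the quantities $|p/p^0-1|$ and $|p'/p^0-1|$ over all nonzero entries. Given $w^0$, both $p$ and $p'$ have mean $p^0$ and variance at most $\hat\sigma^2$. By the conditional Jensen inequality and \eqref{chi},
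\[
\E\min\{1,Z\}\le K\delta^{1/4}.
\]
On $\{Z\le1/2\}$, we have $|\log(R'/R)|\le\log\frac{1+Z}{1-Z}\le3Z$.

It remains to treat $\{Z>1/2\}$. By \eqref{scale} and Lemma \ref{l2} applied to $p^0$, every entry satisfies
\[
\|p^0\|_{L^2}\le\|p'\|_{L^2}\le\|p\|_{L^2}\le K\|p^0\|_{L^2}.
\]
Thus $\|R\|_{L^2}$ and $\|R'\|_{L^2}$ are comparable. Lemma \ref{l3}(i), applied to both $R$ and $R'$, gives $\|\log(R'/R)\|_{L^5}\le K$. By H\"older's inequality,
\[
\Delta\le3\E\min\{1,Z\}+K\,P\{Z>1/2\}^{4/5}\le K\delta^{1/5}.
\]
This proves (ii). \qed

\end{document}
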